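# How Much Noise Can Exact Scheduling with Predictions Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact algorithms for scheduling on parallel machines that receive a noisy ordering of the jobs of an optimal schedule. Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris solve a broad class of such problems in time $O^*(16^k)$ when no job is displaced by more than $k$ positions. We replace $k$ by a finer error measure, the *volume* $V\le 4^k$. Up to polynomial factors, our algorithms take time $V^{2+o(1)}$ for the same class, $V^{3/2+o(1)}$ for total weighted completion time, and $V^{1+o(1)}$ for makespan. For the last two objectives, the base $16$ thus drops to $8+o(1)$ and $4$. The volume stays polynomial under outliers and heavy-tailed errors, where $k$ can be polynomial in the number of jobs. We also show that it determines how much noise can be tolerated. In every monotone noise model, the exponent $2$ is optimal for black-box objectives. In every such model of superpolynomial size, polynomial-time makespan minimization on two machines would give subexponential algorithms for Subset Sum.

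## 1 Introduction

A learning-augmented algorithm receives, together with its input, a prediction that may be inaccurate. The framework was developed for online problems [12] and is now also applied to NP-hard offline problems. Predictions have been used there to approximate optimal schedules [3, 17] and to speed up exponential-time algorithms [5].

Predicted orderings can even lead to exact solutions in polynomial time. Dynamic programming (DP) over the permutations close to a given one was used by Balas [4] for the traveling salesman problem and by Braverman and Mossel [6] for noisy sorting. Bampis et al. [2] applied it to a wide class of permutation problems in which every position is known within an additive $O(\log n)$. They also gave conditional lower bounds for larger displacements.

The closest work to ours is that of Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris [1]. The *order-based encoding* of a schedule lists the jobs of machine $1$, then those of machine $2$, and so on. A prediction is *$k$-perturbed* if it places every job within $k$ positions of its place in the encoding of an optimal schedule. For $n$ jobs and $m$ machines, their main theorem [1, Theorem 12] minimizes $\max_i f_i(S_i)$ over all partitions $(S_1,\dots,S_m)$ in time $O(mn^2\,16^kF)$, where $F\ge n$ bounds the time to evaluate an $f_i$. The same bound holds for $\sum_i f_i(S_i)$. It is polynomial for $k=O(\log n)$.

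The question behind [1] is how much noise is compatible with efficient recovery. Maximum displacement answers it only in part. Moving one job from the end of a perfect prediction to the front gives $k=n-1$, although almost no information is lost. We look for the error measure that governs recovery, and for an algorithm that need not be told what kind of errors to expect.

**Our Contribution.** Every prefix of the hidden order is a set of jobs, and the prediction ranks some of these jobs behind jobs outside the set. The *volume* of the prefix counts the sets obtained by repairing some of these errors. Let $V$ be the largest volume of a prefix. A $k$-perturbed prediction has $V\le\binom{2k}{k}\le 4^k$.

First, we prove that only $V^{1+o(1)}$ Young diagrams have at most $V$ subdiagrams (Theorem 6). Hence a single list of $(n+1)V^{1+o(1)}$ sets contains every possible prefix of volume at most $V$. This extends the main theorem of [1] to all predictions of polynomial volume (Theorem 11).

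Second, we avoid examining all pairs of prefixes for the classical objectives. This gives exponent $1$ for makespan and $3/2$ for total weighted completion time, even on unrelated machines. Both bounds improve on [1] already for $k$-perturbed predictions. With precedence constraints on two machines, we obtain polynomial instead of pseudopolynomial time. Table 1 lists the bounds.

| Problem | Bampis et al. [1] | This paper, volume $V$ | This paper, $k$-perturbed |
|---|---|---|---|
| Arbitrary $f_i$ | $O(mn^2 16^kF)$ | $O^*(V^{2+o(1)}F)$, Thm. 11 | base $16$ is optimal, Thm. 18 |
| $R\mid\mid C_{\max}$ | $O(mn^3 16^k)$ | $O^*(V^{1+o(1)})$, Thm. 12 | $O((m+k4^k)\,n\log U)$ |
| $R\mid\mid\sum w_jC_j$ | $O^*(16^k)$ | $O^*(V^{3/2+o(1)})$, Thm. 13 | $O^*(8^{k+o(k)})$ |
| $P\mid r_j\mid\sum w_jC_j$ | $mn^4 2^{O(k)}$ | $O^*(V^{1+o(1)}\min\{U,V\})$, Thm. 14 | $O^*(4^{k+o(k)}\min\{U,4^k\})$ |
| $P2\mid\mathrm{prec}\mid C_{\max}$ | $2^{O(k)}(nU)^{O(1)}$ | $O^*(V^{O(1)})$, Thm. 15 | $O^*(2^{O(k)})$ |

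*Table 1: Running times. Here $U$ bounds the time horizon, and $O^*$ hides factors polynomial in $n$, $m$ and the input length.*

Next, we show that the volume is polynomial in three settings where the bound of [1] can be superpolynomial:

- Displacements are $O(\log n)$, except that each position may be crossed by a constant number of arbitrarily displaced jobs.
- Each prefix has $O(\log^2 n)$ inverted pairs with its complement.
- Positions suffer independent errors of scale $O(\log n)$ with only a finite $(1+\delta)$-th moment. Here the guarantee holds with high probability.

Finally, we prove matching lower bounds. They apply to every noise model that restricts each prefix separately and is closed under repairing errors. If the model allows $Y$ error patterns per prefix, black-box objectives require $\Omega(Y^2)$ evaluations, while our algorithm uses $O^*(Y^{2+o(1)})$ (Theorem 18). If $Y$ is superpolynomial, then $P2\mid\mid C_{\max}$ has no polynomial-time algorithm unless Subset Sum has subexponential ones (Theorem 19). Neither bound relies on the Exponential Time Hypothesis.

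As in [1], robustness comes from running a $\rho$-approximation alongside our algorithm and keeping the better schedule. With a chosen bound $V=n^{O(1)}$, the result is always $\rho$-approximate, and it is optimal whenever the bound holds.

Section 2 defines the volume and Section 3 proves the counting theorem. Sections 4 and 5 give the algorithms. Section 6 bounds the volume for specific types of noise, Section 7 presents the lower bounds, and Section 8 concludes. Two proofs are deferred to the appendix.

## 2 Preliminaries

We use the three-field notation, with $P$ for identical and $R$ for unrelated machines. Processing times $p_{ij}$ (or $p_j$) and weights $w_j$ are positive integers, and release times $r_j$ are non-negative integers. We set $U=1+\max_j r_j+\sum_j\max_i p_{ij}$. We write $p(S)$ and $w(S)$ for sums over a set $S$, and $[x]=\{1,\dots,x\}$, which is empty for $x\le0$.

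Throughout, **the jobs are numbered $1,\dots,n$ in the predicted order**. A *prefix* of a schedule is the set of the first $c$ jobs in its order-based encoding, for some $0\le c\le n$.

**Definition 1 (Cuts and shapes).** A *cut* is a set $P\subseteq[n]$, identified with its indicator word in $\{0,1\}^n$. An *inversion* of a word is a pair consisting of a $0$ and a later $1$. The *shape* $\lambda(P)$ is the Young diagram with one row for each $1$, whose length is the number of $0$s before it. Empty rows are dropped.

The cells of the shape are the inversions, and its columns correspond to the $0$s. We use three standard facts.

- **(F1)** A word with $c$ ones and $n-c$ zeros is determined by its shape. The shapes that occur are exactly the diagrams with at most $c$ rows and $n-c$ columns.
- **(F2)** Let $|Q|=|P|$. Then $\lambda(Q)\subseteq\lambda(P)$ if and only if, for every $i$, the $i$-th $1$ of $Q$ is no later than the $i$-th $1$ of $P$. Equivalently, $|Q\cap[x]|\ge|P\cap[x]|$ for all $x$. We then write $Q\preceq P$. These are exactly the words obtained from $P$ by repeatedly replacing $01$ with $10$.
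- **(F3)** Deleting a letter deletes a possibly empty row or column, and so gives a subdiagram. Reversing a word and exchanging $0$ with $1$ transposes its shape.

**Definition 2 (Volume).** The *volume* $\operatorname{vol}(\lambda)$ of a diagram is its number of subdiagrams, including $\emptyset$ and $\lambda$. The volume of a cut is $\operatorname{vol}(P)=\operatorname{vol}(\lambda(P))=|\{Q:Q\preceq P\}|$. The volume of a schedule, relative to the prediction, is the largest volume of one of its prefixes.

For example, $101001$ has shape $(3,1)$ and volume $7$. A correctly predicted prefix $[c]$ has volume $1$.

An algorithm *solves a problem up to volume $V$* if, given $V$, it returns a feasible schedule at least as good as every feasible schedule of volume at most $V$. Its output is then optimal whenever some optimal schedule has volume at most $V$.

**Definition 3 (Monotone noise model).** A *noise model* is a finite nonempty family $\mathcal Y$ of diagrams that is closed under taking subdiagrams. A schedule is *$\mathcal Y$-consistent* if the shapes of all its prefixes lie in $\mathcal Y$.

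A $\mathcal Y$-consistent schedule has volume at most $|\mathcal Y|$. A prediction is $k$-perturbed exactly when each prefix $P$ of size $c$ satisfies $[c-k]\subseteq P\subseteq[c+k]$. This is the noise model of the $\binom{2k}{k}$ diagrams inside the $k\times k$ square.

For $A\subseteq[n]$, let $\operatorname{vol}_A(P)$ be the volume of the subword of $P$ on the positions in $A$.

**Lemma 4.** *If $A$ and $B$ partition $[n]$, then $\operatorname{vol}(P)\ge\operatorname{vol}_A(P)\operatorname{vol}_B(P)$.*

*Proof.* Replace each of the two subwords by any word below it in the order $\preceq$. Adding the two prefix-count inequalities of (F2) shows that the resulting cut $Q$ satisfies $Q\preceq P$. Different choices give different cuts. ∎

**Lemma 5.** *If an ordering lists $P$ increasingly and then $[n]\setminus P$ increasingly, then the shape of each of its prefixes is contained in $\lambda(P)$.*

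*Proof.* Shorter prefixes arise from $P$ by repeatedly turning the last $1$ into a $0$, which deletes the longest row. Longer prefixes arise by repeatedly turning the first $0$ into a $1$, which deletes the longest column. ∎

## 3 Counting the cuts of small volume

Diagrams of volume at most $V$ range from a single row of length $V-1$ to a square of side about $\frac12\log_2V$. In this section we show that all of them together are hardly more numerous than the subdiagrams of one.

**Theorem 6.** *For $V\ge3$, at most $V\exp\bigl(101(\ln V)^{3/4}\bigr)=V^{1+o(1)}$ diagrams have volume at most $V$.*

The numbers of diagrams of each small volume are tabulated in [13], but we know of no earlier bound of this kind. Our proof cuts a diagram along its concave envelope. Corwin and Parekh [7] used this envelope to bound the number of subdiagrams of one diagram from above. We need a lower bound, which comes from the classical cyclic-shift argument [16].

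A nonempty diagram $\lambda$ is the shape of a unique word that starts with $0$ and ends with $1$. Draw this word as a lattice path, with a step right for $0$ and a step up for $1$. The upper concave envelope of the path has its vertices on the path. Its edges have finite, positive and strictly decreasing slopes.

Cutting the word at these vertices gives the *pieces* of $\lambda$. A piece with $u$ zeros and $s$ ones has $u,s\ge1$ and lies weakly below the chord joining its endpoints. In particular, it starts with $0$, it ends with $1$, and
$$\text{its $i$-th $1$ is preceded by at least $iu/s$ of its zeros.}\tag{1}$$
Give such a piece $\pi$ the weight
$$\omega(\pi)=\frac{1}{\min\{u,s\}}\binom{u+s}{s}.$$
Let $\omega(\lambda)$ be the product of the weights of the pieces of $\lambda$, with $\omega(\emptyset)=1$. Transposing $\lambda$ transposes its pieces and preserves their weights.

**Lemma 7.** *Every diagram satisfies $\operatorname{vol}(\lambda)\ge\omega(\lambda)$.*

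*Proof.* By Lemma 4, it suffices to prove $\operatorname{vol}(\pi)\ge\omega(\pi)$ for each piece. By transposition, we may assume $s\le u$.

Describe a word with $u$ zeros and $s$ ones by $(g_1,\dots,g_s)$, where $g_i$ is the number of zeros immediately before the $i$-th $1$. This is a bijection onto the $\binom{u+s}{s}$ non-negative integer vectors of sum at most $u$.

Let $\bar g\le u/s$ be the mean of such a vector. Rotate the vector so that it starts just after an index $i$ maximizing $\sum_{h\le i}(g_h-\bar g)$. For every $i$, the $i$-th partial sum of the rotated vector is at most $i\bar g\le iu/s$. By (1) and (F2), the corresponding word is $\preceq\pi$. Each vector is a rotation of at most $s$ vectors, so $\operatorname{vol}(\pi)\ge\binom{u+s}{s}/s$. ∎

**Lemma 8.** *For $0<\varepsilon\le1$, the sum over all diagrams satisfies $\sum_\lambda\omega(\lambda)^{-1-\varepsilon}\le\exp(100/\varepsilon^3)$.*

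*Proof.* The pieces of a diagram have distinct slopes and appear in order of slope. A diagram is therefore determined by its set of pieces. Hence the sum is at most
$$\prod_\pi\bigl(1+\omega(\pi)^{-1-\varepsilon}\bigr)\le\exp\Bigl(\sum_\pi\omega(\pi)^{-1-\varepsilon}\Bigr),$$
where $\pi$ ranges over all possible pieces.

Put $a=\min\{u,s\}$ and $\ell=u+s\ge2a$, so that $\omega=\frac1a\binom\ell a$. Among the words with $u$ zeros and $s$ ones, a fraction $u/\ell$ start with $0$ and a fraction $s/\ell$ end with $1$. So at most $\frac a\ell\binom\ell a=\frac{a^2}{\ell}\omega$ of them are pieces. Since $(\ell/a)^{a/2}\ge2^{a/2}\ge a/2$, we also have
$$\omega\ge\frac1a\Bigl(\frac\ell a\Bigr)^a\ge\frac12\Bigl(\frac\ell a\Bigr)^{a/2}.$$
Each pair $(a,\ell)$ comes from at most two pairs $(u,s)$. Thus
$$\sum_\pi\omega(\pi)^{-1-\varepsilon}\le4\sum_{a\ge1}a^2\sum_{\ell\ge2a}\frac1\ell\Bigl(\frac\ell a\Bigr)^{-\varepsilon a/2}.$$
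The inner sum is at most its first term plus the integral from $2a$ to infinity. This gives $\bigl(\frac1{2a}+\frac2{\varepsilon a}\bigr)2^{-\varepsilon a/2}\le\frac3{\varepsilon a}2^{-\varepsilon a/2}$. Finally, $\sum_{a\ge1}ae^{-ya}=(2\sinh(y/2))^{-2}\le y^{-2}$ for $y>0$, so
$$\sum_\pi\omega(\pi)^{-1-\varepsilon}\le\frac{12}{\varepsilon}\sum_{a\ge1}a\,2^{-\varepsilon a/2}\le\frac{48}{\varepsilon^3\ln^22}<\frac{100}{\varepsilon^3}.\qquad∎$$

*Proof of Theorem 6.* By Lemma 7, each diagram of volume at most $V$ contributes at least $V^{-1-\varepsilon}$ to the sum in Lemma 8. So there are at most $V^{1+\varepsilon}\exp(100/\varepsilon^3)$ of them. Take $\varepsilon=(\ln V)^{-1/4}$. ∎

**Corollary 9.** *The family $\mathcal C=\{P\subseteq[n]:\operatorname{vol}(P)\le V\}$ has at most $(n+1)V^{1+o(1)}$ members and can be listed in time $O^*(V^{1+o(1)})$.*

*Proof.* The size bound follows from Theorem 6 and (F1). The family is closed downwards under $\preceq$. Hence a graph search that starts from the cuts $[c]$ and replaces $10$ with $01$ reaches all of $\mathcal C$ without leaving it. Each cut has fewer than $n$ neighbors. Its volume is a number of lattice paths, computable with $O(n^2)$ additions. ∎

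## 4 Predictions of bounded volume: Objectives determined by the partition

We now use $\mathcal C$ as the state space of a DP. We start with the general problem of [1] and then exploit the structure of the classical objectives.

**Definition 10 ($m$-way partitioning).** Given set functions $f_1,\dots,f_m$ on $[n]$, each computable in time $F$, find a partition $(S_1,\dots,S_m)$ of $[n]$ that minimizes $f_1(S_1)\oplus\dots\oplus f_m(S_m)$. Here $\oplus$ is either $\max$ or $+$.

**Theorem 11.** *The $m$-way partitioning problem can be solved up to volume $V$ in time $O^*(V^{2+o(1)}F)$.*

*Proof.* We run the recurrence of [1] on $\mathcal C$. For $P'\in\mathcal C$, set $T_1[P']=f_1(P')$, and for $i\ge2$ set
$$T_i[P']=\min_{P\in\mathcal C,\ P\subseteq P'}\ T_{i-1}[P]\oplus f_i(P'\setminus P).\tag{2}$$
By induction and the monotonicity of $\oplus$, $T_i[P']$ is the best value of a partition $(S_1,\dots,S_i)$ of $P'$ in which every set $S_1\cup\dots\cup S_h$ lies in $\mathcal C$. For $i=m$ and $P'=[n]$, this includes all schedules of volume at most $V$. There are at most $m|\mathcal C|^2$ transitions, and Corollary 9 gives the bound. ∎

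This proof uses only the prefixes that end at a machine boundary, so the order within a machine may be predicted arbitrarily badly. The same is true of Theorem 13.

### 4.1 Makespan

For makespan we add one job at a time and keep one label per cut. The label is the lexicographic one used by Held and Karp [11] for assembly-line balancing.

**Theorem 12.** *The problem $R\mid r_j\mid C_{\max}$ can be solved up to volume $V$ in time $O^*(V^{1+o(1)})$. Given a $k$-perturbed prediction with $k\ge1$, it can be solved in time $O((m+k4^k)\,n\log U)$ on a RAM with words of $\Theta(k+\log(nmU))$ bits.*

*Proof.* We use binary search on the target makespan $T\le U$.

A *partial schedule* of $R\in\mathcal C$ is an ordering of $R$ with all prefixes in $\mathcal C$, split into consecutive, possibly empty runs for machines $1,2,\dots$. Each job starts as early as possible and must finish by $T$. The *label* $(i,t)$ of a partial schedule consists of the machine and the completion time of its last job. The empty schedule has label $(1,0)$. Let $L(R)$ be the lexicographically least label of a partial schedule of $R$, or $\infty$ if there is none.

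The least label obtainable by appending job $j$ to a schedule with label $(i,t)$ is
$$g_j(i,t)=\begin{cases}(i,\ \max\{t,r_j\}+p_{ij})&\text{if }\max\{t,r_j\}+p_{ij}\le T,\\ (i',\ r_j+p_{i'j})&\text{otherwise, for the least } i'>i\text{ with } r_j+p_{i'j}\le T.\end{cases}$$
The value is $\infty$ if no such $i'$ exists, and $g_j(\infty)=\infty$.

The map $g_j$ is monotone. Indeed, suppose $(i,t)\le(i_2,t_2)$. If $i=i_2$, every placement of $j$ available from the second label is available from the first, with no later completion time. If $i<i_2$, the same holds because all machines from $i_2$ onwards are still empty under the first label. Consequently,
$$L(R)=\min\{g_j(L(R\setminus\{j\})):j\in R,\ R\setminus\{j\}\in\mathcal C\}.$$
The value $L([n])$ is finite exactly when some schedule with all prefixes in $\mathcal C$ has makespan at most $T$. The indices $i'$ can be tabulated in time $O(mn)$, and there are at most $n|\mathcal C|$ transitions. This proves the first bound.

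For the second bound, replace $\mathcal C$ by the cuts $R$ with $[c-k]\subseteq R\subseteq[c+k]$, where $c=|R|$. Such a cut is indexed by $c$ and a mask of $2k$ bits. Only the jobs $j$ with $c-k\le j\le c+k$ can be removed from it, and each transition takes $O(1)$ word operations. One value of $T$ therefore costs $O(mn+nk4^k)$. ∎

### 4.2 Total weighted completion time

If the jobs are split at a point of Smith's order, the two parts interact through a single product. Dhar et al. [8] combined this fact with geometric queries to obtain meet-in-the-middle algorithms for few machines. We use it to evaluate one layer of (2). The new ingredient is Lemma 4, which provides a balanced split for every pair of cuts.

**Theorem 13.** *The problem $R\mid\mid\sum w_jC_j$ can be solved up to volume $V$ in time $O^*(V^{3/2+o(1)})$.*

*Proof.* It suffices to compute $T_i$ from $T_{i-1}$ within this time. Write $p_j=p_{ij}$, and let $f(S)$ be the optimal cost of $S$ on machine $i$.

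Sort all jobs by non-decreasing $p_j/w_j$. For $0\le h\le n$, let $A_h$ contain the first $h$ of them and let $B_h$ contain the rest. Put $B_{n+1}=\emptyset$. By Smith's rule [15],
$$f(S)=f(S\cap A_h)+f(S\cap B_h)+p(S\cap A_h)\,w(S\cap B_h).\tag{3}$$

**Balanced splits.** Define
$$\mathcal A_h=\{X\subseteq A_h:\operatorname{vol}_{A_h}(X)\le\sqrt V\},\qquad\mathcal B_h=\{X\subseteq B_h:\operatorname{vol}_{B_{h+1}}(X)\le\sqrt V\}.$$
Subwords are still read in the predicted order. By Corollary 9, and since $|B_h\setminus B_{h+1}|\le1$, these families have size $O^*(V^{1/2+o(1)})$ and can be listed in that time.

Let $P,P'\in\mathcal C$. Take the largest $h$ for which both $P\cap A_h$ and $P'\cap A_h$ lie in $\mathcal A_h$. It exists because $h=0$ qualifies. We claim that $P\cap B_h$ or $P'\cap B_h$ lies in $\mathcal B_h$. This is clear if $h=n$. Otherwise some $Q\in\{P,P'\}$ has $\operatorname{vol}_{A_{h+1}}(Q)>\sqrt V$, and Lemma 4 gives $\operatorname{vol}_{B_{h+1}}(Q)<\sqrt V$.

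**Passes.** For each $h$ we make two passes. In the first,
$$(E,\mathcal E,\alpha)=(A_h,\mathcal A_h,p)\quad\text{and}\quad(G,\mathcal G,\beta)=(B_h,\mathcal B_h,w).$$
In the second, the two triples are exchanged. In both, (3) reads $f(S)=f(S\cap E)+f(S\cap G)+\alpha(S\cap E)\beta(S\cap G)$. By the claim, every pair $P,P'\in\mathcal C$ satisfies $P'\cap E\in\mathcal E$ and $P\cap G\in\mathcal G$ in some pass. A pass has two steps.

1. For each $P\in\mathcal C$ and each $X\in\mathcal E$ with $P\cap E\subseteq X$, put the line
$$z\mapsto T_{i-1}[P]+f(X\setminus P)+\alpha(X\setminus P)\,z$$
into the bucket $(X,P\cap G)$. Then compute the lower envelope of every nonempty bucket.
2. For each $P'\in\mathcal C$ and each $Z\in\mathcal G$ with $Z\subseteq P'$, let $S=(P'\cap G)\setminus Z$. If the bucket $(P'\cap E,Z)$ is nonempty, evaluate its envelope at $z=\beta(S)$ and add $f(S)$. Record the result as a candidate for $T_i[P']$.

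If $P'\cap E\notin\mathcal E$, the bucket in step 2 is empty. Otherwise its lines correspond exactly to the cuts $P\in\mathcal C$ with $P\subseteq P'$ and $P\cap G=Z$. By (3), the line of $P$ yields the value $T_{i-1}[P]+f(P'\setminus P)$. So every candidate is a term of (2), and every term of (2) is considered in some pass. The least candidate is therefore $T_i[P']$.

A pass handles at most $|\mathcal C|(|\mathcal E|+|\mathcal G|)=O^*(V^{3/2+o(1)})$ lines and queries. Envelopes are built by sorting and queried by binary search, and there are $2(n+1)$ passes. ∎

### 4.3 Total weighted completion time with release times

Smith's rule no longer applies here. We combine single-job transitions with the busy-period argument of [1, Lemma 16].

**Theorem 14.** *The problem $R\mid r_j\mid\sum w_jC_j$ can be solved up to volume $V$ in time $O^*(V^{1+o(1)}\min\{U,V\})$.*

*Proof.* A state $(R,i,t)$ records the scheduled set $R\in\mathcal C$, the current machine and its completion time. The initial state is $(\emptyset,1,0)$. If $i<m$, we may move to $(R,i+1,0)$ at no cost. For $j\notin R$ with $R\cup\{j\}\in\mathcal C$, we may move to $(R\cup\{j\},i,t')$ at cost $w_jt'$, where $t'=\max\{t,r_j\}+p_{ij}$.

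Paths to states with $R=[n]$ describe exactly the schedules that have all prefixes in $\mathcal C$ and start each job as early as possible. We compute a shortest such path, generating only reachable states.

Consider a path to a state $(R,i,t)$ with $t>0$. Let $v$ be the last job on machine $i$ that started at its release time, and let $R'\in\mathcal C$ be the cut just before $v$ was added. Then $t=r_v+\sum_{j\in R\setminus R'}p_{ij}$. So each pair $(R,i)$ occurs with at most $\min\{U,\,1+n|\mathcal C|\}$ values of $t$, and the bound follows. ∎

## 5 Predictions of bounded volume: Precedence constraints

The pseudopolynomial algorithm of [1, Theorem 14] also extends to bounded volume. On two machines we can remove its dependence on $U$, because idle time synchronizes the machines.

**Theorem 15.** *The problem $Pm\mid\mathrm{prec}\mid C_{\max}$ can be solved up to volume $V$ in time $(nVU)^{O(m)}$. For $m=2$, time $O^*(V^{O(1)})$ suffices.*

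*Proof.* Enumerate the chains $\emptyset=P_0\subseteq\dots\subseteq P_m=[n]$ in $\mathcal C$, and assign $P_i\setminus P_{i-1}$ to machine $i$. For each chain, we add jobs in non-decreasing order of starting time.

**The DP.** As in [1], a state has one triple $(R_i,j_i,t_i)$ per machine. Here $R_i\in\mathcal C$, the jobs placed on machine $i$ are $R_i\setminus P_{i-1}$, the last of them is $j_i$, and it finishes at $t_i$. Initially $R_i=P_{i-1}$, $t_i=0$, and there is no last job.

A job $j\in P_i\setminus R_i$ with $R_i\cup\{j\}\in\mathcal C$ may start on machine $i$ at time $\tau\ge t_i$ if:

- all its predecessors have been placed;
- $\tau\ge t_h-p_{j_h}$ for every machine $h$ that has a last job;
- $\tau\ge t_h$ whenever $j_h$ is a predecessor of $j$.

By the second condition, every placed job that is not last on its machine has finished by time $\tau$. The transitions therefore generate exactly the feasible schedules with this partition and with all prefixes in $\mathcal C$. Starting every job as early as possible preserves the encoding and makes all times integers below $U$. This gives the first bound. If no schedule is generated, we return any feasible one.

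**Two machines.** Consider a schedule in which every job starts as early as possible. A job that follows idle time starts exactly when a job on the other machine finishes. So of two jobs with the same starting time, at most one follows idle time, and we add that one first. Every transition then has $\tau\in\{t_1,t_2\}$. We allow only such transitions.

On a path to a state, consider the last transition that started a job at the completion time of the other machine. Let $R_1',R_2'$ be the cuts just before it, or the initial cuts if there is no such transition. No idle time has been inserted since, so
$$t_1-t_2=p(R_1\setminus R_1')-p(R_2\setminus R_2').$$
Thus $t_1-t_2$ takes at most $|\mathcal C|^2$ values for each pair $(R_1,R_2)$. The transition rules are invariant under a common shift of $t_1$ and $t_2$. It therefore suffices to keep the least $t_1$ for each tuple $(R_1,R_2,j_1,j_2,t_1-t_2)$, which leaves $(nV)^{O(1)}$ states. ∎

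## 6 The volume under different types of noise

We now bound the volume of predictions whose maximum displacement is large. The algorithms above handle all of them without modification. We begin with adversarial errors. Part (b) is the partition-counting argument that Fomin and Pilipczuk [10] used for cuts in tournaments.

**Proposition 16.** *Let $V$ be the volume of a schedule.*

*(a) If every prefix $P$ satisfies $|[c-k]\setminus P|+|P\setminus[c+k]|\le d$, where $c=|P|$, then $V\le4^k(n+1)^d$.*

*(b) If every prefix has at most $q$ inversions, then $V\le(q+1)e^{\pi\sqrt{2q/3}}$.*

*Proof.* (a) By (F2), every $Q\preceq P$ satisfies the same inequality. Such a cut is determined by at most $d$ exceptional jobs and at most $2k$ letters around position $c$.

(b) Every subdiagram has at most $q$ cells, and an integer $h$ has at most $e^{\pi\sqrt{2h/3}}$ partitions [9]. ∎

Part (a) limits only the outliers that cross one position, so their total number may be much larger than $d$. A $k$-perturbed prediction has $q\le k^2$, so the polynomial range $q=O(\log^2n)$ of part (b) also contains that of [1].

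We next consider a predictor that estimates the position of each job and sorts by these estimates. The proof is in Appendix A.

**Theorem 17.** *Let $0<\delta\le1$ and $s\ge1$. Suppose that the job in position $t$ of a schedule's encoding receives the score $t+X_t$, where the $X_t$ are independent and $\mathbb E|X_t|^{1+\delta}\le s^{1+\delta}$. Let the prediction sort the jobs by score, breaking ties arbitrarily. With probability at least $1-1/n$, the volume $V$ of the schedule satisfies*
$$\log V=O\bigl(s/\delta^2+(\log n)/\delta\bigr).$$

For fixed $\delta$ and $s=O(\log n)$, the volume is thus polynomial with high probability. The errors need not be centered or identically distributed, and their variance may be infinite. For instance, the tail $\Pr[|X_t|>x]=x^{-1-2\delta}$ for $x\ge1$ is allowed. Its largest error is typically of order $n^{1/(1+2\delta)}$.

## 7 Limitations of predictions of large volume

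If a noise model has polynomial size, then Theorems 11–14 apply with polynomial $V$. We now show that larger models cannot be handled efficiently. The first bound is unconditional.

**Theorem 18.** *Let $\mathcal Y$ be a noise model whose diagrams have at most $q$ rows and $q$ columns. Consider $3$-way partitioning with $4q$ jobs and monotone functions $f_i$ that can only be accessed by evaluation, under the promise that some optimal schedule is $\mathcal Y$-consistent. Every randomized algorithm with success probability at least $2/3$ makes at least $\frac23|\mathcal Y|^2-1$ evaluations in the worst case.*

*Proof.* Choose $\lambda,\lambda'\in\mathcal Y$ uniformly and independently. Let $x,x'$ be the words with $q$ ones, $q$ zeros and these shapes. Write $x$ on jobs $1,\dots,2q$ and $x'$ on jobs $2q+1,\dots,4q$.

Assign the ones of $x$ to machine $1$, the zeros of $x'$ to machine $3$, and the set $S^*$ of the remaining $2q$ jobs to machine $2$. Order each machine increasingly. Lemma 5, applied to each half, shows that this schedule is $\mathcal Y$-consistent. By (F1), $S^*$ is uniformly distributed over $|\mathcal Y|^2$ sets.

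Let $f_1(S)=f_3(S)=0$ if $|S|\le q$. Let $f_2(S)=0$ if $|S|<2q$ or $S=S^*$. All other values are $1$. These functions are monotone, and our schedule has value $0$. Every partition of value $0$ gives at least $2q$ jobs to machine $2$, and hence gives it exactly $S^*$.

Until $f_2(S^*)$ is evaluated, every answer depends only on the machine and the size of the queried set. So a deterministic algorithm with $M$ evaluations outputs $S^*$ for at most $M+1$ of the choices. Averaging over the random bits gives $M+1\ge\frac23|\mathcal Y|^2$. ∎

Thus the exponent of Theorem 11 is optimal in all noise models simultaneously. For the $k\times k$ square, the lower bound is $\Omega(16^k/k)$. The speedups of Theorems 12 and 13 therefore have to use the structure of their objectives.

The second bound concerns an explicit problem. Its proof, in Appendix B, uses the pieces of Section 3 to embed Subset Sum into any large noise model.

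**Theorem 19.** *Let $\mathcal Y_1\subseteq\mathcal Y_2\subseteq\cdots$ be noise models such that $\mathcal Y_n$ consists of shapes of words of length $n$ and $\log|\mathcal Y_n|/\log n\to\infty$. Suppose that a polynomial-time algorithm finds an optimal schedule for every $n$-job instance of $P2\mid\mid C_{\max}$ that has a $\mathcal Y_n$-consistent optimal schedule. Then, for every $\varepsilon>0$, Subset Sum with $r$ numbers can be solved in time $O^*(2^{\varepsilon r})$.*

The exponent for Subset Sum has recently been lowered below $1/2$ [14]. To our knowledge no subexponential algorithm is known, even after the announced refutations of the Exponential Time Hypothesis discussed in [1].

## 8 Conclusion

For order-based predictions under monotone noise, the volume determines when exact recovery is efficient. Polynomial volume suffices, whatever the source of the errors. Superpolynomial volume rules out efficient recovery for black-box objectives, and also for two-machine makespan unless Subset Sum has subexponential algorithms.

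We do not know whether the exponents $1$ for makespan and $3/2$ for total weighted completion time are optimal. We also leave open whether the dependence on $U$ in Theorem 15 can be removed for three or more machines.

## References

[1] E. Bampis, B. Escoffier, D. Fotakis, G. Mitropoulos, M. Xefteris. What to predict for efficient scheduling on parallel machines. arXiv:2611.13980, 2026.

[2] E. Bampis, B. Escoffier, D. Fotakis, P. Patsilinakos, M. Xefteris. Polynomial time learning-augmented algorithms for NP-hard permutation problems. *ICML*, 2025. arXiv:2502.00841.

[3] K. Baba, E. Bampis, G. Mitropoulos. Learning-augmented approximation for unrelated-machines makespan scheduling. arXiv:2606.13133, 2026.

[4] E. Balas. New classes of efficiently solvable generalized traveling salesman problems. *Annals of Operations Research* 86, 1999.

[5] T. Belova, Y. Dementiev, D. Sagunov. Learning augmented exact exponential algorithms. arXiv:2606.18807, 2026.

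[6] M. Braverman, E. Mossel. Noisy sorting without resampling. *SODA*, 2008.

[7] I. Corwin, S. Parekh. Limit shape of subpartition maximizing partitions. arXiv:1907.09628, 2019.

[8] A. Dhar, A. Dürr, A. Ghazy, J. Greilhuber, K. Węgrzycki. Faster exponential algorithms for multi-machine scheduling problems. arXiv:2608.12224, 2026.

[9] P. Erdős. On an elementary proof of some asymptotic formulas in the theory of partitions. *Annals of Mathematics* 43, 1942.

[10] F. V. Fomin, M. Pilipczuk. Subexponential parameterized algorithm for computing the cutwidth of a semi-complete digraph. *ESA*, 2013.

[11] M. Held, R. M. Karp. A dynamic programming approach to sequencing problems. *Journal of SIAM* 10, 1962.

[12] T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM* 68, 2021.

[13] The On-Line Encyclopedia of Integer Sequences, entry A116473.

[14] OpenAI. Subset Sum in time $O(2^{0.49n})$. Preprint, github.com/openai/math, 2026.

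[15] W. E. Smith. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3, 1956.

[16] F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the AMS* 82, 1956.

[17] M. Xefteris. From estimates to schedules: Learning-augmented restricted assignment. arXiv:2606.08377, 2026.

## Appendix A: Deferred proof for Section 6

We first bound the volume of a diagram in terms of its long rows and columns.

**Lemma 20.** *For every diagram $\lambda$ and integer $y\ge1$,*
$$\operatorname{vol}(\lambda)\le32^y\prod_x8(x/y)^2,$$
*where $x$ runs, with multiplicity, over the row and column lengths of $\lambda$ that exceed $y$.*

*Proof.* Let $\varphi(x)=\frac12(1+x/y)^{-2}$. Give each diagram the mass $\prod\varphi(x)$, taken over its row lengths $x$. Since $\varphi\le\frac12$, the total mass of all diagrams is
$$\prod_{x\ge1}\frac1{1-\varphi(x)}\le\exp\Bigl(2\sum_{x\ge1}\varphi(x)\Bigr)\le e^y.$$

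Let $\nu$ be the diagram formed by the rows of $\lambda$ longer than $y$. Each subdiagram of $\nu$ has at least the mass of $\nu$, and $1/\varphi(x)\le8(x/y)^2$ for $x>y$. Hence $\operatorname{vol}(\nu)\le e^y\prod_i8(\nu_i/y)^2$. The analogous bound holds for the diagram $\nu'$ formed by the columns longer than $y$.

All other cells of $\lambda$ lie in the $y\times y$ square, which has volume at most $4^y$. A subdiagram of $\lambda$ is determined by its intersections with $\nu$, $\nu'$ and this square. The claim follows from $4e^2<32$. ∎

*Proof of Theorem 17.* Fix $0<c<n$ and let $P$ be the prefix of size $c$. In this proof we refer to jobs by their true positions $t$. Put $d_t=|t-c-\frac12|$ and $\xi_t=|X_t|/s$. Call $t$ *bad* if $|X_t|\ge d_t/2$, and *good* otherwise. Let $b$ be the number of bad jobs.

**Bounding the volume.** The score of a good job $t$ lies on the correct side of $c+\frac12$, at distance more than $d_t/2$. Two good jobs therefore never form an inversion of $P$, and a good job is in at most $b$ inversions.

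If a bad job $t$ forms an inversion with a good job $t'$, then $|X_t|\ge d_t+d_{t'}/2$, and so $d_{t'}\le2|X_t|-1$. Hence $t$ is in at most $b+2|X_t|$ inversions.

Apply Lemma 20 with $y=b+\lceil2s\rceil\le b+3s$. Only a bad job $t$ can have a row or column of length $x>y$, and then $x/y\le1+\xi_t$. Thus
$$\operatorname{vol}(P)\le2^{15s}\prod_{t\text{ bad}}\bigl(16(1+\xi_t)\bigr)^2.$$

**Taking a moment.** Raise this inequality to the power $\delta/4$. By independence,
$$\mathbb E\bigl[\operatorname{vol}(P)^{\delta/4}\bigr]\le2^{4s}\prod_t(1+4\mu_t),\qquad\text{where }\mu_t=\mathbb E\bigl[(1+\xi_t)^{\delta/2}\,\mathbf 1_{t\text{ bad}}\bigr].$$

At most $5s$ jobs have $d_t<2s$, and each of them has $\mu_t\le1+\mathbb E\xi_t\le2$.

For any other job, let $z_t=d_t/(2s)\ge1$. If $t$ is bad, then $\xi_t\ge z_t$, and so
$$(1+\xi_t)^{\delta/2}\le2\xi_t^{\delta/2}\le2\xi_t^{1+\delta}z_t^{-1-\delta/2}.$$
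Hence $\mu_t\le2z_t^{-1-\delta/2}$. By comparison with an integral, these terms sum to at most $2(1+4s/\delta)$ on each side of the cut.

It follows that $\mathbb E[\operatorname{vol}(P)^{\delta/4}]\le e^{Cs/\delta}$ for an absolute constant $C$. By Markov's inequality, $\operatorname{vol}(P)^{\delta/4}\le n^2e^{Cs/\delta}$ with probability at least $1-n^{-2}$. A union bound over $c$ completes the proof. ∎

## Appendix B: Deferred proof for Section 7

For positive integers $t_1\le\dots\le t_q$, define the word
$$x(\mathbf t)=0^{2^{t_1}-1}1\ \ 0^{2^{t_2}-1}1\ \cdots\ 0^{2^{t_q}-1}1.$$
It consists of blocks of lengths $2^{t_1},\dots,2^{t_q}$. By (F2), every word with exactly one $1$ in each block is $\preceq x(\mathbf t)$.

**Lemma 21.** *If a noise model has more than $e^{100}2^{16r}$ diagrams, then it contains the shape of some $x(\mathbf t)$ with $\sum_ht_h=r$, or the transpose of that shape.*

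*Proof.* By Lemma 8 with $\varepsilon=1$, the model contains a diagram $\lambda$ with $\omega(\lambda)\ge2^{8r}$. After transposing if necessary, the pieces with $s\le u$ have weights whose product is at least $2^{4r}$.

For such a piece $\pi$, let $t=\lfloor\log_2(1+u/s)\rfloor\ge1$. Then
$$\omega(\pi)\le\bigl(e(1+u/s)\bigr)^s\le(e\,2^{t+1})^s\le2^{4ts}.$$
So the sum of $ts$ over these pieces is at least $r$.

Since $2^t-1\le u/s$, property (1) gives
$$(0^{2^t-1}1)^s\,0^{u-s(2^t-1)}\preceq\pi.$$
Replace each of these pieces by this word and delete its trailing zeros. Delete all other pieces. The ratio $u/s$ increases along the envelope, so the result is a word $x(\mathbf t)$ with $\mathbf t$ non-decreasing and $\sum_ht_h\ge r$.

While the sum exceeds $r$, lower $t_1$ by one by deleting zeros, or delete the first block if $t_1=1$. By (F2) and (F3), every step of the construction passes to a subdiagram. ∎

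*Proof of Theorem 19.* Consider a Subset Sum instance with positive integers $a_1,\dots,a_r$ of total $\Lambda$ and a target $0\le b\le\Lambda$. Fix $\gamma>0$ and let $n=\lceil2^{\gamma r}\rceil$. For all sufficiently large $r$ we have $|\mathcal Y_n|>e^{100}2^{16r}$. Smaller instances are solved by enumeration.

**Construction.** Let $\mathbf t=(t_1,\dots,t_q)$ be non-decreasing, with $\sum_ht_h=r$ and $\sum_h2^{t_h}\le n$. Split $[r]$ into groups $G_1,\dots,G_q$ of sizes $t_1,\dots,t_q$. Let $K=n^2\Lambda+n+1$.

Block $h$ has one job for each $I\subseteq G_h$, with processing time $K^h+n\sum_{i\in I}a_i$. Add unit jobs until there are $n$ jobs in total, and call these $n$ jobs *light*. Let $\Sigma$ be their total processing time, and let
$$D=nb+\sum_{h=1}^qK^h\le\Sigma.$$
Finally, add two heavy jobs with processing times $2\Sigma-D$ and $\Sigma+D$. The predicted order lists the first heavy job, the blocks in order, the unit jobs, and the second heavy job.

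**Correctness.** The total processing time is $4\Sigma$, and the heavy jobs account for $3\Sigma$. So makespan $2\Sigma$ is achievable exactly when some set of light jobs has total $D$.

No carries occur when the processing times of light jobs are added in base $K$. A set of total $D$ therefore contains exactly one job from each block. Reducing the lowest digit modulo $n$ shows that it contains no unit job, since there are fewer than $n$ of those. The chosen subsets $I$ then have total $b$. Conversely, a solution of the Subset Sum instance gives such a set.

**The promise.** Suppose that the Subset Sum instance has a solution, and let $\mathbf t$ be given by Lemma 21 for $\mathcal Y_n$. The word $x(\mathbf t)$ is the shortest word of its shape, so its length is at most $n$ and the construction applies.

There is an optimal schedule in which machine $1$ receives the first heavy job and one job from each block. The shape of this cut is contained in that of $x(\mathbf t)$. If the latter shape is in $\mathcal Y_n$, then by Lemma 5 ordering both machines increasingly gives a $\mathcal Y_{n+2}$-consistent schedule. If its transpose is in $\mathcal Y_n$, the same holds by (F3) after reversing the predicted order and exchanging the machines.

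**The algorithm.** Run the assumed algorithm for every admissible $\mathbf t$ and for both directions of the predicted order, stopping it when its polynomial time bound expires. Accept if some run returns a schedule of makespan $2\Sigma$ for its instance. By the last two paragraphs, this happens exactly when the Subset Sum instance has a solution.

There are $2^{O(\sqrt r)}$ sequences $\mathbf t$ [9], and all processing times have a number of bits polynomial in the length of the Subset Sum instance. The total time is $O^*(2^{O(\sqrt r)}n^{C})$ for a constant $C$ independent of $\gamma$. Choosing $\gamma<\varepsilon/C$ proves the theorem. ∎
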